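\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fs}{\mathfrak{s}}
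\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}

\title{The weak variance locates the spectrum of a Gaussian superposition of arbitrarily many separable covariance components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=M+\sum_{r=1}^K A_r^{1/2}Z_rB_r^{1/2}$, where the $Z_r$ are independent $p\times n$ standard Gaussian matrices, $M$ is deterministic, and $A_r,B_r$ are deterministic and positive semi-definite. We make no assumption on $K,p,n$, on norms, or on commutativity. The weak variance is $\sigma_*^2=n^{-1}\max_{|x|=|y|=1}\sum_r(x^*A_rx)(y^*B_ry)$. We prove that, for every $t\ge0$, the expected counting function of the singular values of $X/\sqrt n$ agrees with the prediction of the matrix Dyson equation up to a horizontal shift $t$ and a vertical error $(p+n)\exp(-t^2/4\sigma_*^2)$. The expected largest distance between a singular value and its classical location is $O(\sigma_*\sqrt{\log(p+n)})$, and this order is attained. When the row and column covariances are bounded, we give a necessary and sufficient condition for this distance to vanish uniformly in $M$. The upper bounds extend, with other constants, to innovations that are Lipschitz images of Gaussian variables. The sufficiency extends to i.i.d.\ sub-Gaussian innovations, and to i.i.d.\ innovations with four moments if $\min(p,n)\sigma_*^2$ is bounded.
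\end{abstract}

\section{Introduction}

A limiting spectral distribution (LSD) describes what proportion of the eigenvalues of a sample covariance matrix falls in an interval. Many arguments need to know where every eigenvalue is. A contour integral for a linear spectral statistic has to enclose all of them, and a signal can be detected from an outlier only if the noise produces none. For the classical model, Bai and Silverstein \cite{BS98,BS99} proved that there are no eigenvalues outside the support of the LSD and that each gap has the predicted number of eigenvalues on either side. Paul and Silverstein \cite{PS} proved the first of these statements for a separable covariance.

Hazarika and Paul \cite{HP0,HP} study superpositions of separable components,
\[
S_n=\frac1nXX^*,\qquad X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}.
\]
They treat the LSD and the fluctuations of linear spectral statistics when $K$ is fixed and each of the families $\{A_r\}$, $\{B_r\}$ commutes. Deitmar \cite{De} approximates the resolvent in a related model whose components share one innovation matrix. Local laws give very fine eigenvalue locations for variance profiles and for $K=1$, under regularity assumptions \cite{AEK,Ya}. We ask when the deterministic equations of this model locate all the eigenvalues, if $K$ and the scaling matrices are arbitrary.

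The closest general results are the intrinsic freeness theorems of Bandeira, Boedihardjo and van Handel \cite{BBH} and of Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSH}; see \cite{BKNPW,CY} for other recent approaches and \cite{BrH1} for non-Gaussian versions. Let $N=p+n$, let $\Sigma$ be the covariance matrix of the entries of $X/\sqrt n$, and let $\sigma^2$ be the larger of the norms of its row and column covariances. For any Gaussian matrix, these theorems place the spectrum within Hausdorff distance of order
\begin{equation}\label{eq:known}
\sigma^{1/2}\|\Sigma\|^{1/4}(\log N)^{3/4}
\end{equation}
of the predicted support. It had been conjectured that $\|\Sigma\|$ could be replaced in such bounds by the weak variance $\sigma_*^2$, the largest variance of an entry of $X/\sqrt n$ in any pair of orthonormal bases. This is false for general Gaussian matrices \cite[Section 8]{BBH}. For centered matrices with independent entries, norm bounds with error $\sigma_*\sqrt{\log N}$, and refinements of them, are in \cite{BaH,LHY,BrH2}.

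We show that the weak variance is the right parameter for every superposition of separable components, and that it governs the whole spectrum. Let $s_1\ge\dots\ge s_p$ be the square roots of the eigenvalues of $S_n$, let $\cN(E)$ count those above $E$, and let $\cN^0(E)$ be the deterministic prediction. For Gaussian innovations and an arbitrary mean, Theorem \ref{thm:count} gives
\[
\cN^0(E+t)-Ne^{-t^2/4\sigma_*^2}\ \le\ \E\,\cN(E)\ \le\ \cN^0(E-t)+Ne^{-t^2/4\sigma_*^2}
\]
for all $E$ and all $t\ge0$. In the same setting, Theorem \ref{thm:location} bounds the expected largest distance between an $s_j$ and its classical location by $C\sigma_*\sqrt{\log N}$. It also gives a dimension-free criterion. For bounded $\sigma$, this distance tends to zero uniformly in the mean if and only if the largest diagonal entry of the noise tends to zero in expectation, uniformly over all pairs of orthonormal bases.

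The usual obstacle is the stability operator of the Dyson system, which appears in \cite{HP} as $I-cU_{2,2}W_2$. Its inverse has no uniform bound near the real axis, and we never invert it. We exchange free variance for scalar randomness continuously, and add a Hermitian shift that is driven partly by independent noise. For a suitable shift the inverse cancels from the evolution of the predicted counting function (Lemma \ref{lem:cancel}). The cost of the shift is controlled by $\sigma_*^2$, because each innovation enters $X$ through a matrix of rank one (Lemma \ref{lem:rank}). Interpolation between a Gaussian matrix and its free model comes from \cite{BBH} and is used algorithmically in \cite{WLZ}. Kathuria \cite{Ka} uses potentials with an optimized auxiliary matrix in rank-one discrepancy problems. Those are built on Lehner's formula \cite{Le} for the outer edge, whereas ours is built on the counting function and works at every energy.

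Since $\sigma_*\le\min(\sigma,\|\Sigma\|^{1/2})$, our error is never of larger order than \eqref{eq:known}. For Gaussian innovations, fixed $K$, bounded scaling matrices and $p\asymp n$, it is $n^{-1/2}(\log n)^{1/2}$ in place of $n^{-1/4}(\log n)^{3/4}$. For large $K$ it can keep this size while \eqref{eq:known} exceeds the width of the spectrum. We do not improve the rates of the local laws where their assumptions hold.

Section \ref{sec:model} states the results and some applications, and Section \ref{sec:sketch} outlines the proof. Section \ref{sec:essential} contains the algebraic estimates. Section \ref{sec:compare} proves the comparison of counting functions, and Section \ref{sec:location} passes to individual eigenvalues. The appendices list the known results that we use and treat general innovations.

\section{Model and preliminaries}\label{sec:model}

\textbf{Notation:} We write $[m]=\{1,\dots,m\}$, $N=p+n$ and $p\wedge n=\min(p,n)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Traces are not normalized, and $\Im G=(G-G^*)/2\ii$. The variables $g,g_1,g_2,\dots$ are independent standard real Gaussians. The letters $C,C'$ denote universal constants.

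Let $M\in\CC^{p\times n}$, $U_r\in\CC^{p\times p}$ and $V_r\in\CC^{n\times n}$ be deterministic, and put
\begin{equation}\label{eq:model}
S_n=\frac1nXX^*,\qquad X=M+\sum_{r=1}^KU_rZ_rV_r,\qquad A_r=U_rU_r^*,\quad B_r=V_r^*V_r .
\end{equation}
The entries of $Z_1,\dots,Z_K$, called innovations, are independent and real, with mean zero and variance one. Complex innovations with independent real and imaginary parts of variance $1/2$ are included: split a component into two, with left factors $U_r/\sqrt2$ and $\ii U_r/\sqrt2$.

List the innovations as $\xi_1,\dots,\xi_m$. Then
\begin{equation}\label{eq:series}
Y:=X/\sqrt n=Y_0+\sum_{i=1}^m\xi_iY_i,\qquad \operatorname{rank}Y_i\le1\quad(i\in[m]).
\end{equation}
Conversely, every series of this form is a superposition, with one component for each term. Let $s_1\ge\dots\ge s_p$ be the square roots of the eigenvalues of $S_n$, and let $Y^{\rm G}=\sum_{i=1}^mg_iY_i$ be the Gaussian version of the noise.

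\begin{definition}
The row and column covariances are
\[
\bar A=\sum_{i=1}^mY_iY_i^*=\frac1n\sum_r\tr(B_r)A_r,\qquad \bar B=\sum_{i=1}^mY_i^*Y_i=\frac1n\sum_r\tr(A_r)B_r,
\]
and $\sigma^2=\max(\|\bar A\|,\|\bar B\|)$. The weak variance, which we assume to be positive, is
\[
\sigma_*^2=\max_{|x|=|y|=1}\sum_{i=1}^m|x^*Y_iy|^2=\frac1n\max_{|x|=|y|=1}\sum_r(x^*A_rx)(y^*B_ry).
\]
Finally,
\[
\omega=\sup\ \E\max_{j\le p\wedge n}\big|\Re\,x_j^*Y^{\rm G}y_j\big|,
\]
where the supremum is over deterministic orthonormal systems $(x_j)$ in $\CC^p$ and $(y_j)$ in $\CC^n$.
\end{definition}

Summing over a basis gives the first pair of inequalities below. A single pair $(x,y)$ with a suitable phase, and the Gaussian maximal inequality, give the second:
\begin{equation}\label{eq:relations}
\sigma_*\le\sigma\le\sqrt N\,\sigma_*,\qquad \sigma_*/\sqrt\pi\le\omega\le\sigma_*\sqrt{2\log N}.
\end{equation}

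\begin{definition}
The innovations are \emph{$L$-regular} if each $\xi_i$ has the law of $\phi_i(g)$ for some $L$-Lipschitz function $\phi_i$. Gaussian and uniform innovations are examples.
\end{definition}

\subsection{The finite sample solution}

Let $\fs_1,\dots,\fs_m$ be free standard semicircular variables with tracial state $\varphi$, and put $\mathbf Y=Y_0\otimes1+\sum_iY_i\otimes\fs_i$. Let $\nu$ be the spectral distribution of $(\mathbf Y\mathbf Y^*)^{1/2}$ under $p^{-1}\tr\otimes\varphi$. The counting functions and the classical locations are
\begin{gather*}
\cN(E)=\#\{j\in[p]:s_j>E\},\qquad \cN^0(E)=p\,\nu((E,\infty)),\\
\gamma_j=\inf\{E\ge0:\cN^0(E)\le j-\tfrac12\},\qquad j\in[p].
\end{gather*}
Each $\gamma_j$ belongs to $\supp\nu$. We shall use the Hermitian dilations
\begin{equation}\label{eq:dilation}
H_i=\begin{pmatrix}0&Y_i\\Y_i^*&0\end{pmatrix},\qquad 0\le i\le m .
\end{equation}

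The measure $\nu$ is determined by the Dyson equation \eqref{eq:dyson} for these matrices. Suppose that $M=0$. The symmetry $\fs_i\mapsto-\fs_i$ shows that the solution at $\sqrt z$ is block diagonal. Writing it as $\sqrt z\,\diag(R,\widetilde R)$, we get $\int(s^2-z)^{-1}\nu(ds)=p^{-1}\tr R$ and
\begin{gather*}
R=-\frac1z\Big(I+\sum_r\widetilde h_rA_r\Big)^{-1},\qquad
\widetilde R=-\frac1z\Big(I+\frac pn\sum_rh_rB_r\Big)^{-1},\\
h_r=\frac1p\tr A_rR,\qquad \widetilde h_r=\frac1n\tr B_r\widetilde R .
\end{gather*}
For commuting families these are the finite sample equations of \cite{HP0,HP}.

Still for $M=0$, we have
\begin{equation}\label{eq:support}
\supp\nu\subset[e_-,e_+],\qquad e_-=\lambda_{\min}(\bar A)^{1/2}-\|\bar B\|^{1/2},\quad e_+=\|\bar A\|^{1/2}+\|\bar B\|^{1/2}\le2\sigma .
\end{equation}
This is the standard Fock space estimate. Write $\fs_i=\mathfrak l_i+\mathfrak l_i^*$ with $\mathfrak l_i^*\mathfrak l_j=\delta_{ij}$. Then $\mathbf Y^*=\mathfrak a+\mathfrak b$, where $\mathfrak a=\sum_iY_i^*\otimes\mathfrak l_i$ and $\mathfrak b=\sum_iY_i^*\otimes\mathfrak l_i^*$. Since $\mathfrak a^*\mathfrak a=\bar A\otimes1$ and $\mathfrak b\mathfrak b^*=\bar B\otimes1$, the triangle inequality gives \eqref{eq:support}.

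\subsection{Main Results}

In the first two theorems $p,n,K,M,U_r,V_r$ are arbitrary.

\begin{theorem}\label{thm:count}
If the innovations are Gaussian, then for all $E\in\R$ and $t\ge0$,
\begin{equation}\label{eq:count}
\cN^0(E+t)-Ne^{-t^2/4\sigma_*^2}\ \le\ \E\,\cN(E)\ \le\ \cN^0(E-t)+Ne^{-t^2/4\sigma_*^2}.
\end{equation}
If they are $L$-regular, the same holds with $E\pm t$ replaced by $E\pm(t+4L\sigma_*)$ and $4\sigma_*^2$ replaced by $24L^2\sigma_*^2$.
\end{theorem}

\begin{theorem}\label{thm:location}
Suppose that the innovations are $L$-regular.
\begin{enumerate}
\item \textbf{Upper bound:}
\[
\E\max_{j\in[p]}|s_j-\gamma_j|\le CL\Big(\omega+\sigma_*\sqrt{\log(2\sigma/\sigma_*)}\Big)\le C'L\sigma_*\sqrt{\log N}.
\]
\item \textbf{Lower bound:} If the innovations are Gaussian, then $\sup_M\E\max_j|s_j-\gamma_j|\ge\omega$. This remains true if the $\gamma_j$ are replaced by any other deterministic numbers depending on $M$.
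\item \textbf{Support:} If $M=0$, the expected Hausdorff distance between $\{s_1,\dots,s_p\}$ and $\supp\nu$ is at most $CL\sigma_*\sqrt{\log N}$.
\end{enumerate}
In particular, along a sequence of Gaussian models with bounded $\sigma$,
\[
\sup_M\ \E\max_j|s_j-\gamma_j|\longrightarrow0\qquad\text{if and only if}\qquad\omega\longrightarrow0 .
\]
\end{theorem}

The last assertion follows from parts 1 and 2, because $\sigma_*\le\sqrt\pi\,\omega$ and $\sigma_*^2\log(2\sigma/\sigma_*)\le2\sigma\sigma_*$.

\begin{theorem}\label{thm:general}
Consider a sequence of models \eqref{eq:model} whose innovations are i.i.d.\ copies of one fixed variable $\xi$. Suppose that $\sigma$ is bounded, that $\omega\to0$, and that one of the following holds:
\begin{enumerate}
\item $\xi$ is sub-Gaussian;
\item $\E\xi^4<\infty$ and $(p\wedge n)\sigma_*^2$ is bounded.
\end{enumerate}
Then $\sup_M\E\max_j|s_j-\gamma_j|\to0$.
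\end{theorem}

The conditions on $\sigma$, $\omega$ and $\sigma_*$ all hold when $K$ is fixed, the scaling matrices have bounded norms and $p/n\to c\in(0,\infty)$.

The three theorems rest on one statement about Hermitian matrices. For a Hermitian matrix $H$, let $\cN_H(E)$ be the number of eigenvalues above $E$. For a self-adjoint matrix $\mathbf H$ over the algebra of the $\fs_i$, let $\cN_{\mathbf H}(E)=(\tr\otimes\varphi)1_{(E,\infty)}(\mathbf H)$.

\begin{lemma}\label{lem:main}
Let $H_0,\dots,H_m$ be any Hermitian $N\times N$ matrices with $\operatorname{rank}H_i\le k$ for $i\in[m]$. Let $\phi_i$ be $L$-Lipschitz, with $\E\phi_i(g)=0$ and $\E\phi_i(g)^2=1$, and suppose that $\phi_i'$ takes its values in an interval of length $\ell$. Put
\[
H=H_0+\sum_i\phi_i(g_i)H_i,\qquad \mathbf H=H_0\otimes1+\sum_iH_i\otimes\fs_i .
\]
For a positive definite matrix $\Lambda$ define
\[
\sigma_\Lambda^2=\max_{|x|=|y|=1}\sum_{i=1}^m|x^*\Lambda^{1/2}H_iy|^2,\qquad \kappa=\tfrac12(L\sqrt k+\ell)^2\sigma_\Lambda^2+2\ell\sigma_I ,
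\]
where $x,y\in\CC^N$ and $\sigma_I$ corresponds to $\Lambda=I$. Then for all $E\in\R$ and $\delta\ge0$,
\[
\cN_{\mathbf H}(E+\kappa+\delta)-\tr e^{-\delta\Lambda}\ \le\ \E\,\cN_H(E)\ \le\ \cN_{\mathbf H}(E-\kappa-\delta)+\tr e^{-\delta\Lambda}.
\]
\end{lemma}

One can always take $\ell=2L$. In the Gaussian case $L=1$ and $\ell=0$.

\subsection{Proof of Theorem \ref{thm:count}}

We apply Lemma \ref{lem:main}, which is proved in Sections \ref{sec:essential} and \ref{sec:compare}, to the dilations \eqref{eq:dilation}. Here $k=2$. For unit vectors $x=(x',x'')$ and $y=(y',y'')$ in $\CC^p\oplus\CC^n$,
\begin{equation}\label{eq:weakdil}
\Big(\sum_i|x^*H_iy|^2\Big)^{1/2}\le\sigma_*\big(|x'||y''|+|x''||y'|\big)\le\sigma_* ,
\end{equation}
so $\sigma_I=\sigma_*$. The distribution of $\mathbf H$ is symmetric, and $\mathbf Y\mathbf Y^*$ and $\mathbf Y^*\mathbf Y$ have the same spectral measure away from zero under $\tr\otimes\varphi$. Hence
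\begin{equation}\label{eq:same}
\cN_H(E)=\cN(E),\qquad\cN_{\mathbf H}(E)=\cN^0(E)\le p\wedge n\qquad(E\ge0).
\end{equation}
For $t>0$ put $a=L\sqrt2+\ell$, $\Lambda=t(a\sigma_*)^{-2}I$ and $\delta=t/2$. Then
\[
\kappa+\delta=t+2\ell\sigma_*,\qquad\tr e^{-\delta\Lambda}=Ne^{-t^2/2a^2\sigma_*^2}.
\]
We have $2a^2=4$ in the Gaussian case and $2a^2\le24L^2$ when $\ell=2L$. This proves each inequality when the arguments of both counting functions are nonnegative. In the remaining cases, and when $t=0$, it is trivial, since $\cN$ and $\cN^0$ take values in $[0,p]$ and equal $p$ on $(-\infty,0)$. \qed

\subsection{Applications}

The innovations are Gaussian throughout this subsection.

\textbf{Gaps.} Let $0\le a<b$ and $\nu((a,b))=0$. Subtracting two instances of \eqref{eq:count} gives
\[
\PP\big(\text{some }s_j\text{ lies in }(a+t,b-t)\big)\le2Ne^{-t^2/4\sigma_*^2}.
\]
On the event $\max_j|s_j-\gamma_j|<(b-a)/2$, the number of $s_j$ above the middle of the gap equals the number of $\gamma_j$ above it. Thus exact separation holds with probability tending to one whenever $b-a\gg\sigma_*\sqrt{\log N}$.

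\textbf{Extreme eigenvalues.} If $M=0$, then \eqref{eq:support} and \eqref{eq:count} give
\[
\PP(s_1>e_++t)\le Ne^{-t^2/4\sigma_*^2},\qquad\PP(s_p<e_--t)\le Ne^{-t^2/4\sigma_*^2}.
\]
These bounds supply the endpoints needed in contour arguments. When all scaling matrices are identities and $p/n\to c<1$, the numbers $e_\pm^2$ tend to the exact edges $K(1\pm\sqrt c)^2$. The lower endpoint stated in \cite{HP} equals $K^2(1-\sqrt c)^2$ in this case, so it needs to be corrected for $K\ge2$.

\textbf{Randomly weighted frames.} Let $w_1,\dots,w_K\in\R^n$ be unit vectors with $\sum_rw_rw_r^\top=(K/n)I$, and let $Y=\sqrt{n/K}\sum_rg_rw_rw_r^\top$. Then $\sigma=1$ and $\|\Sigma\|\ge\Var(\tr Y)/n=1$, so \eqref{eq:known} diverges. On the other hand $\sigma_*^2=(n/K)\max_{|x|=1}\sum_r|w_r^\top x|^4$, which equals $3/(n+2)$ for a spherical $4$-design. In that case Theorem \ref{thm:location} locates all singular values to within $C\sqrt{\log(2n)/n}$ in expectation.

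\begin{remark}
The logarithm in Theorem \ref{thm:location} is needed. For $Y=\diag(g_1,\dots,g_n)$ we have $\sigma_*=1$ and $\supp\nu=[0,2]$, while $\E s_1\sim\sqrt{2\log n}$. The same example shows that the constant $4$ in \eqref{eq:count} cannot be replaced by a number below $2$.

The dependence on the rank in Lemma \ref{lem:main} is also needed; compare \cite[Section 8]{BBH}. Take $H=W_1\otimes I+I\otimes W_2$ for independent $d\times d$ GUE matrices with $\E W_1^2=\E W_2^2=I$. Here $k=2d$ and $\sigma_I^2\le2/d$. The LSD is the classical convolution of two semicircle laws, whereas $\mathbf H$ is semicircular. Hence $k$ cannot be replaced by $o(k)$.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}
\begin{enumerate}
\item We reveal the $g_i$ along Brownian motions. At each time, every innovation is replaced by its conditional mean plus a free semicircular variable with its conditional variance. This leads from $\mathbf H$ to $H$. Let $\Phi$ be a smoothed counting function of the intermediate model, after a Hermitian matrix $D$ has been subtracted.
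\item For each innovation we move $D$ in two directions, the real and imaginary parts of one complex matrix. The two second derivatives of $\Phi$ add up to an explicit expression. In the Gaussian case it cancels the loss of free variance exactly.
\item The shift is charged a cost $\tr\exp(\Lambda^{1/2}D\Lambda^{1/2})$. This is at least the number of positive eigenvalues of $D$, so it pays for any eigenvalues that the shift hides.
\item We minimize the sum of $\Phi$ and the cost over $D$. At the minimum, the gradient of the cost is a multiple of the imaginary part of the solution of the Dyson equation. That equation and the rank bound then control the second derivatives of the cost. A parabolic maximum principle gives Lemma \ref{lem:main}.
\item For Theorem \ref{thm:location} we construct a weight $\Lambda$ adapted to the covariance, and use concentration to pass from expected counts to individual eigenvalues. Theorem \ref{thm:general} follows by approximation.
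\end{enumerate}

\section{Essential Quantities and Results}\label{sec:essential}

In this section and the next we are in the setting of Lemma \ref{lem:main}. For $\tau\in[0,1]$ and $\theta\in\R$ put
\[
\mu_i(\tau,\theta)=\E\,\phi_i(\theta+\sqrt\tau g),\qquad v_i(\tau,\theta)=\Var\phi_i(\theta+\sqrt\tau g).
\]
These functions are continuous. For $\tau>0$ they are smooth, and $v_i>0$ because $\phi_i$ is not constant. Also $\mu_i(1,0)=0$ and $v_i(1,0)=1$. Primes on them denote derivatives in $\theta$.

\begin{lemma}\label{lem:heat}
For $\tau>0$,
\[
-\partial_\tau\mu_i+\tfrac12\mu_i''=0,\qquad-\partial_\tau v_i+\tfrac12v_i''=-(\mu_i')^2,\qquad
\tau(\mu_i')^2\le v_i\le L^2\tau,\qquad|v_i'|\le\ell\sqrt{v_i}.
\]
\end{lemma}
\begin{proof}
Both $\mu_i$ and $v_i+\mu_i^2$ solve the heat equation, which gives the identities. Evaluate $\phi_i$ and $\phi_i'$ at $\theta+\sqrt\tau g$. Then $\sqrt\tau\mu_i'=\Cov(\phi_i,g)$, $v_i'=2\Cov(\phi_i,\phi_i')$ and $\Var\phi_i'\le\ell^2/4$. The bounds follow from the Cauchy--Schwarz inequality and the Lipschitz property.
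\end{proof}

Fix $\eta>0$ and let $f_\eta(s)=\frac12+\frac1\pi\arctan(s/\eta)$. For a Hermitian matrix $W$ and $v\in[0,\infty)^m$ define
\begin{gather*}
\mathbf W=W\otimes1+\sum_i\sqrt{v_i}\,H_i\otimes\fs_i,\qquad\cS_v(Q)=\sum_iv_iH_iQH_i,\\
\Phi(W,v)=(\tr\otimes\varphi)f_\eta(\mathbf W),\qquad G=(\id\otimes\varphi)(\mathbf W-\ii\eta)^{-1},\qquad\rho=\Im G .
\end{gather*}
We have $0\le\Phi\le N$, $\|G\|\le1/\eta$ and $\rho\succeq0$. Since $f_\eta$ is holomorphic in a strip around $\R$, the function $\Phi$ is continuous, and smooth where all $v_i>0$. The same holds for $G$. Taking imaginary parts in the Dyson equation $G^{-1}=W-\ii\eta-\cS_v(G)$ of Lemma \ref{lem:free} gives
\[
\rho=G\big(\eta+\cS_v(\rho)\big)G^*=G^*\big(\eta+\cS_v(\rho)\big)G .
\]
Therefore
\begin{equation}\label{eq:ward}
G\cS_v(\rho)G^*\preceq\rho,\qquad G^*\cS_v(\rho)G\preceq\rho .
\end{equation}
Since $f_\eta'(s)=\pi^{-1}\Im(s-\ii\eta)^{-1}$, differentiation under the trace and \eqref{eq:sd} give, for Hermitian $\dot W$,
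\begin{equation}\label{eq:first}
\partial_W\Phi[\dot W]=\frac1\pi\Im\tr(G\dot W)=\frac1\pi\tr(\rho\dot W),\qquad
\partial_{v_i}\Phi=-\frac1{2\pi}\Im\tr(H_iGH_iG).
\end{equation}
We write $\nabla^2\Phi[\dot W,\dot v]$ for the second derivative of $s\mapsto\Phi(W+s\dot W,v+s\dot v)$ at $s=0$.

\begin{lemma}\label{lem:cancel}
Suppose that all $v_l>0$. Let $i\in[m]$ and $\alpha,\beta\in\R$, and write
\[
T=\alpha\,\cS_v(GH_iG)-\beta H_iGH_i=T^{(1)}+\ii T^{(2)}
\]
with $T^{(1)},T^{(2)}$ Hermitian. Then
\[
\nabla^2\Phi[\alpha H_i-T^{(1)},\beta e_i]+\nabla^2\Phi[-T^{(2)},0]
=2\alpha^2\,\partial_{v_i}\Phi+\frac{2\alpha\beta}\pi\,\Re\tr(\rho H_iGH_iGH_i).
\]
\end{lemma}
\begin{proof}
The stability operator $\cK(Q)=G^{-1}QG^{-1}-\cS_v(Q)$ is complex linear, and symmetric for the bilinear form $\tr(Q_1Q_2)$. Given a direction $(\dot W,\dot v)$, let $\dot G$ be the derivative of $G$ and put $P=\dot W-\sum_l\dot v_lH_lGH_l$. Differentiating the Dyson equation and \eqref{eq:first} gives
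\[
\cK(\dot G)=-P,\qquad\nabla^2\Phi[\dot W,\dot v]=\pi^{-1}\Im\tr(\dot GP).
\]
For the two directions in the statement,
\[
P_1=\alpha H_i-T^{(1)}-\beta H_iGH_i,\qquad P_2=-T^{(2)}.
\]
Put $Q=\alpha GH_iG$. By the definition of $T$,
\[
P_1+\ii P_2=\alpha H_i-\cS_v(Q)=\cK(Q),\qquad
P_1-\ii P_2=\alpha H_i-\cS_v(Q^*)-2\ii\beta H_i\rho H_i .
\]
The symmetry of $\cK$ implies $\tr(\dot G_1P_2)=\tr(\dot G_2P_1)$. Using this, and then the symmetry once more,
\begin{align*}
\tr(\dot G_1P_1)+\tr(\dot G_2P_2)&=\tr\big[(\dot G_1-\ii\dot G_2)\,\cK(Q)\big]=-\tr\big[(P_1-\ii P_2)Q\big]\\
&=-\alpha^2\tr(H_iGH_iG)+\tr[\cS_v(Q^*)Q]+2\ii\alpha\beta\tr(\rho H_iGH_iGH_i).
\end{align*}
The middle term is real, because each $\tr(H_lQ^*H_lQ)$ equals its own conjugate. Take imaginary parts and use \eqref{eq:first}.
\end{proof}

The next estimate is the only place in the proof of Lemma \ref{lem:main} where the ranks are used.

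\begin{lemma}\label{lem:rank}
Let $\bar v=\max_lv_l$ and $q_i=\|GH_i\rho^{1/2}\|_F^2$. Then $\sum_iv_iq_i\le\tr\rho$, and
\[
\|\Lambda^{1/2}\cS_v(GH_iG)\rho^{1/2}\|_F^2\le k\bar v\sigma_\Lambda^2\,q_i,\qquad
\|\Lambda^{1/2}H_iGH_i\rho^{1/2}\|_F^2\le\sigma_\Lambda^2\,q_i .
\]
The same holds with $G^*$ and $\widetilde q_i=\|G^*H_i\rho^{1/2}\|_F^2$ in place of $G$ and $q_i$.
\end{lemma}
\begin{proof}
By \eqref{eq:ward}, $\sum_iv_iq_i=\tr(G\cS_v(\rho)G^*)\le\tr\rho$. Let $\Pi$ be the orthogonal projection onto the range of $Q=GH_iG$. Then
\[
\Lambda^{1/2}\cS_v(Q)\rho^{1/2}=\sum_l\big(\sqrt{v_l}\,\Lambda^{1/2}H_l\Pi\big)\big(\sqrt{v_l}\,QH_l\rho^{1/2}\big).
\]
This is a block row times a block column, so its squared Frobenius norm is at most
\[
\|\Lambda^{1/2}\cS_v(\Pi)\Lambda^{1/2}\|\cdot\tr\big(Q\cS_v(\rho)Q^*\big).
\]
The projection $\Pi$ is a sum of at most $k$ matrices $yy^*$ with $|y|=1$. Hence the first factor is at most $k\bar v\sigma_\Lambda^2$. By \eqref{eq:ward}, the second is at most $\tr(GH_i\rho H_iG^*)=q_i$. The remaining bound holds because $\|\Lambda^{1/2}H_i\|\le\sigma_\Lambda$. For $G^*$, use the second inequality in \eqref{eq:ward}.
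\end{proof}

\section{Comparison of the Counting Functions}\label{sec:compare}

We now prove Lemma \ref{lem:main}. The numbers $E$ and $\eta$ are fixed.

\subsection{Construction of the potential}

For $\tau\in[0,1]$, $\theta\in\R^m$ and a Hermitian matrix $D$, put $v=(v_i(\tau,\theta_i))_{i\in[m]}$ and
\begin{align*}
\kappa(\tau)&=\tfrac12(L\sqrt k+\ell)^2\sigma_\Lambda^2\,\tau+2\ell\sigma_I\sqrt\tau,\\
W&=H_0+\sum_i\mu_i(\tau,\theta_i)H_i-D-(E-\kappa(\tau))I,\\
u(\tau,\theta)&=\E\tr f_\eta\Big(H_0+\sum_i\phi_i(\theta_i+\sqrt\tau g_i)H_i-EI\Big).
\end{align*}
Thus $\kappa(1)=\kappa$. The function $u$ is bounded and continuous, and it solves the heat equation for $\tau>0$. For $\tau>0$ define
\[
T_i=\mu_i'\,\cS_v(GH_iG)-v_i'H_iGH_i=T_i^{(1)}+\ii T_i^{(2)}
\]
as in Lemma \ref{lem:cancel}. By Lemma \ref{lem:heat} and $\|G\|\le1/\eta$, there is a finite $J$ such that
\begin{equation}\label{eq:J}
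\tfrac12\sum_i\|\Lambda^{1/2}T_i\Lambda^{1/2}\|_F^2\le J\qquad\text{for all }\tau\in(0,1],\ \theta,\ D .
\end{equation}
For $\varepsilon\in(0,1)$ let
\begin{align*}
\Theta(D)&=\tr\exp(\Lambda^{1/2}D\Lambda^{1/2})-\varepsilon\tr(\Lambda^{1/2}D\Lambda^{1/2}),\\
\Psi(\tau,\theta,D)&=\Phi(W,v)+\Theta(D)-u(\tau,\theta)+\varepsilon|\theta|^2+\varepsilon(J+m+1)\tau .
\end{align*}
We shall show that $\Psi\ge0$.

First let $\tau=0$, and suppose that $D$ has $r$ positive eigenvalues. Then so does $\Lambda^{1/2}D\Lambda^{1/2}$. The function $e^s-\varepsilon s$ is positive, and at least $1$ for $s>0$, so $\Theta(D)\ge r$. With eigenvalues in decreasing order, Weyl's inequality gives $\lambda_j(W)\ge\lambda_{j+r}(W+D)$. As $f_\eta$ is increasing with values in $(0,1)$,
\[
\Phi(W,0)=\tr f_\eta(W)\ge\tr f_\eta(W+D)-r=u(0,\theta)-r .
\]
Hence $\Psi\ge0$ at $\tau=0$.

\subsection{The maximum principle}

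The function $\Psi$ is continuous, and it tends to infinity with $|\theta|+\|D\|$, uniformly in $\tau$. So it attains its minimum. Suppose that the minimum is negative. It is then attained at a point with $\tau\in(0,1]$, and all quantities below are evaluated there.

The derivative in $D$ vanishes. By \eqref{eq:first}, this means
\begin{equation}\label{eq:stationary}
\Gamma:=\Lambda^{1/2}\exp(\Lambda^{1/2}D\Lambda^{1/2})\Lambda^{1/2}=\rho/\pi+\varepsilon\Lambda .
\end{equation}
Let $\partial_{i,1}$ and $\partial_{i,2}$ denote differentiation along the straight lines
\[
s\mapsto(\tau,\theta+se_i,D+sT_i^{(1)}),\qquad s\mapsto(\tau,\theta,D+sT_i^{(2)}),
\]
with $T_i$ frozen at the minimum. Put $\cL=-\partial_\tau+\frac12\sum_i(\partial_{i,1}^2+\partial_{i,2}^2)$. At the minimum $\partial_\tau\Psi\le0$ and the second derivatives are nonnegative. Thus
\begin{equation}\label{eq:atmin}
\cL\Psi\ge0 .
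\end{equation}

\textbf{The counting function.} Apply the chain rule, and then Lemma \ref{lem:cancel} with $\alpha=\mu_i'$ and $\beta=v_i'$. This gives
\begin{align*}
\cL\Phi={}&-\frac{\kappa'(\tau)}\pi\tr\rho+\sum_i\big(-\partial_\tau\mu_i+\tfrac12\mu_i''\big)\partial_W\Phi[H_i]\\
&+\sum_i\big(-\partial_\tau v_i+\tfrac12v_i''+(\mu_i')^2\big)\partial_{v_i}\Phi+\frac1\pi\sum_i\mu_i'v_i'\,\Re\tr(\rho H_iGH_iGH_i).
\end{align*}
The first two sums vanish by Lemma \ref{lem:heat}. The same lemma gives $|\mu_i'v_i'|\le\ell v_i/\sqrt\tau$. Moreover
\[
|\tr(\rho H_iGH_iGH_i)|\le\|\rho^{1/2}H_iG\|_F\,\|H_i\|\,\|GH_i\rho^{1/2}\|_F\le\sigma_I\sqrt{q_i\widetilde q_i}.
\]
By Lemma \ref{lem:rank}, $\sum_iv_i\sqrt{q_i\widetilde q_i}\le\tr\rho$. Therefore
\begin{equation}\label{eq:LPhi}
\cL\Phi\le\Big(-\kappa'(\tau)+\frac{\ell\sigma_I}{\sqrt\tau}\Big)\frac{\tr\rho}\pi=-\frac12(L\sqrt k+\ell)^2\sigma_\Lambda^2\,\frac{\tr\rho}\pi .
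\end{equation}

\textbf{The cost of the shift.} For Hermitian $P$ and $Q$, the second derivative of $\tr e^{P+sQ}$ at $s=0$ is at most $\tr(e^PQ^2)$. This follows by diagonalizing $P$ and using $(e^a-e^b)/(a-b)\le(e^a+e^b)/2$. Hence
\[
\cL\Theta\le\frac12\sum_i\tr\Gamma\big(T_i^{(1)}\Lambda T_i^{(1)}+T_i^{(2)}\Lambda T_i^{(2)}\big)=\frac14\sum_i\tr\Gamma\big(T_i^*\Lambda T_i+T_i\Lambda T_i^*\big).
\]
Lemmas \ref{lem:heat} and \ref{lem:rank} give
\[
\|\Lambda^{1/2}T_i\rho^{1/2}\|_F\le\big(|\mu_i'|L\sqrt{k\tau}+|v_i'|\big)\sigma_\Lambda\sqrt{q_i}\le(L\sqrt k+\ell)\sigma_\Lambda\sqrt{v_iq_i},
\]
and the same bound for $T_i^*$ with $\widetilde q_i$. Substitute \eqref{eq:stationary}, sum over $i$ and use \eqref{eq:J}:
\begin{equation}\label{eq:LTheta}
\cL\Theta\le\frac12(L\sqrt k+\ell)^2\sigma_\Lambda^2\,\frac{\tr\rho}\pi+\varepsilon J .
\end{equation}

Finally $\cL u=0$, and the last two terms of $\Psi$ contribute $\varepsilon m-\varepsilon(J+m+1)$. Together with \eqref{eq:LPhi} and \eqref{eq:LTheta}, this gives $\cL\Psi\le-\varepsilon$, which contradicts \eqref{eq:atmin}. So $\Psi\ge0$ everywhere.

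\subsection{Proof of Lemma \ref{lem:main}}

Evaluate $\Psi\ge0$ at $\tau=1$, $\theta=0$, $D=-\delta I$. Let $\varepsilon\downarrow0$, noting that $J$ does not depend on $\varepsilon$. We obtain
\[
\E\tr f_\eta(H-E)\le(\tr\otimes\varphi)f_\eta(\mathbf H-E+\kappa+\delta)+\tr e^{-\delta\Lambda}.
\]
Apply this to $-H$ and $-E$, and use $f_\eta(-s)=1-f_\eta(s)$. This gives
\[
\E\tr f_\eta(H-E)\ge(\tr\otimes\varphi)f_\eta(\mathbf H-E-\kappa-\delta)-\tr e^{-\delta\Lambda}.
\]
Letting $\eta\downarrow0$ proves the lemma for all $E$ outside a countable set. All the terms in the lemma are right-continuous in $E$, so it holds for every $E$. \qed

\section{Location of the Eigenvalues}\label{sec:location}

This section proves Theorem \ref{thm:location}. The $H_i$ are again the dilations \eqref{eq:dilation}, so that $\|\sum_iH_i^2\|=\sigma^2$. We take $\xi_i=\phi_i(g_i)$.

\subsection{Construction of the weight}

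The use of doubly exponential scales below follows Lata{\l}a, van Handel and Youssef \cite{LHY}, with subspaces in place of sets of coordinates.

\begin{lemma}\label{lem:weight}
There is a matrix $\Lambda\succeq I$ with $\tr e^{-\Lambda}\le1$ and
\[
\sigma_\Lambda\le C\big(\omega+\sigma_*\sqrt{\log(2\sigma/\sigma_*)}\big).
\]
\end{lemma}
\begin{proof}
Write $\sd(x,y)=(\sum_i|x^*H_iy|^2)^{1/2}$. This is symmetric, and a seminorm in each argument. Put $d_0=\lceil2\sigma/\sigma_*\rceil^{16}$.

\textbf{Step 1.} We show that for every integer $d\ge d_0$ there is a subspace $\mathcal F_d\subset\CC^N$, of dimension at most $2d$, such that
\begin{equation}\label{eq:near}
\sd(x,y)\le C\omega\,|x||y|/\sqrt{\log d}\qquad(x,y\perp\mathcal F_d).
\end{equation}
If $d\ge p\wedge n$, take the smaller of the two summands of $\CC^p\oplus\CC^n$. The left side then vanishes.

Otherwise choose orthonormal systems $x_1,\dots,x_d$ and $y_1,\dots,y_d$ one pair at a time, each pair maximizing $\sum_i|x_j^*Y_iy_j|^2$. Let $w^2$ be the last and smallest of these maxima. Let $\mathcal F_d$ be spanned by the vectors $(x_j,0)$ and $(0,y_j)$. As in \eqref{eq:weakdil}, $\sd(x,y)\le w|x||y|$ on $\mathcal F_d^\perp$.

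After multiplying $x_j$ by $\ii$ if necessary, $\zeta_j=\Re\,x_j^*Y^{\rm G}y_j$ has variance at least $w^2/2$. Write $Y_i=a_ib_i^*$. For $c\in\R^d$, the Cauchy--Schwarz and Bessel inequalities give
\[
\Var\sum_jc_j\zeta_j\le\sum_i\Big|\sum_jc_j(x_j^*a_i)(b_i^*y_j)\Big|^2\le\sum_jc_j^2\sum_i|x_j^*a_i|^2|b_i|^2\le\sigma^2|c|^2 .
\]
Each row of the covariance matrix of $(\zeta_j)$ therefore has length at most $\sigma^2$. So it has at most $16\sigma^4/w^4$ entries above $w^2/4$, and the diagonal entry is one of them. A greedy choice gives at least $dw^4/(16\sigma^4)$ indices whose pairwise covariances are at most $w^2/4$. Any two of them satisfy $\E(\zeta_j-\zeta_l)^2\ge w^2/2$.

If $w>2\sigma d^{-1/8}$, there are at least $\sqrt d$ such indices, and Sudakov's inequality gives $w\sqrt{\log d}\le C\omega$. If not, then $w\le\sigma_*d^{-1/16}$, and the same bound follows from \eqref{eq:relations}. This proves \eqref{eq:near}.

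\textbf{Step 2.} Put $d_{l+1}=d_l^5$ and $\mathcal E_0=\{0\}$. Suppose that $\mathcal E_l$ has dimension at most $d_l$, and let $\Pi_l$ be the projection onto it. The matrix $\sum_iH_i\Pi_lH_i$ has trace at most $\sigma^2d_l$, so it has at most $d_l^4$ eigenvalues above $\sigma_*^2/d_l^2$. Let $\mathcal E_{l+1}$ be spanned by the corresponding eigenvectors, by $\mathcal E_l$ and by $\mathcal F_{d_l}$. As soon as $d_{l+1}\ge N$, take $\mathcal E_{l+1}=\CC^N$ instead and stop. In both cases $\dim\mathcal E_{l+1}\le d_{l+1}$ and
\begin{equation}\label{eq:far}
\sd(x,y)\le\sigma_*|x||y|/d_l\qquad(x\in\mathcal E_l,\ y\perp\mathcal E_{l+1}).
\end{equation}

\textbf{Step 3.} Let $P_l=\Pi_l-\Pi_{l-1}$ and $\Lambda=\sum_{l\ge1}2\log(d_l)P_l$. Then $\Lambda\succeq I$ and $\tr e^{-\Lambda}\le\sum_{l\ge1}1/d_l\le1$. For unit vectors $x,y$,
\[
\sd(\Lambda^{1/2}x,y)\le\sum_{l,l'\ge1}\sqrt{2\log d_l}\ \sd(P_lx,P_{l'}y).
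\]
Suppose that $|l-l'|\le1$, and let $h=\min(l,l')$. If $h=1$, the term is at most $\sigma_*\sqrt{50\log d_0}\,|P_lx||P_{l'}y|$. If $h\ge2$, both vectors are orthogonal to $\mathcal F_{d_{h-2}}$ and $\log d_l\le125\log d_{h-2}$. By \eqref{eq:near}, the term is then at most $C\omega|P_lx||P_{l'}y|$. The products $|P_lx||P_{l'}y|$ over these pairs sum to at most $3$.

Suppose that $|l-l'|\ge2$, and let $h=\max(l,l')$. By \eqref{eq:far}, the term is at most $\sigma_*\sqrt{50\log d_{h-2}}/d_{h-2}$. There are at most $2h$ such pairs for each $h\ge3$, so together they contribute at most $C\sigma_*$. Adding the two parts proves the lemma.
\end{proof}

\subsection{The upper bound}

Take $\Lambda$ from Lemma \ref{lem:weight} and put $b=\frac\pi2L\sigma_\Lambda$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $H$ are $L\sigma_*$-Lipschitz functions of $(g_i)$, because $\|\sum_ic_iH_i\|\le\sigma_*|c|$. We first show that
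\begin{equation}\label{eq:conc}
\sum_{j=1}^N\E\big(|\lambda_j-\E\lambda_j|/b-3\big)_+\le\tfrac18 .
\end{equation}
Let $\Omega_j$ be the projection onto the eigenspace of $\lambda_j$, divided by its rank. Then $\tr\Omega_j=1$ and $\sum_j\Omega_j=I$. At almost every point all the $\lambda_j$ and $\phi_i$ are differentiable. Equal eigenvalues have equal gradients there, since their difference has an extremum. First-order perturbation theory for their sum gives $\partial_i\lambda_j=\phi_i'(g_i)\tr(\Omega_jH_i)$. Since $\sum_i|x^*H_ix|^2\le\sigma_\Lambda^2\,x^*\Lambda^{-1}x$ for unit vectors $x$, convexity gives
\[
|\nabla\lambda_j|^2\le L^2\sigma_\Lambda^2\alpha_j,\qquad\alpha_j=\tr(\Omega_j\Lambda^{-1})\in(0,1].
\]
For $\alpha\in(0,1]$ we have $\E(\sqrt\alpha|g|-3)_+\le e^{-9/(2\alpha)}$, and the right side is convex in $\alpha$ on this interval. By Pisier's inequality (Lemma \ref{lem:gauss}) and Jensen's inequality, the left side of \eqref{eq:conc} is at most
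\[
\E\sum_je^{-9/(2\alpha_j)}\le\tr e^{-9\Lambda/2}\le e^{-7/2}.
\]
This proves \eqref{eq:conc}. It follows that
\begin{equation}\label{eq:conc2}
\E\max_j|\lambda_j-\E\lambda_j|\le4b,\qquad\sum_j\PP(|\lambda_j-\E\lambda_j|\ge4b)\le\tfrac18 .
\end{equation}

Now apply Lemma \ref{lem:main} with the weight $\Lambda/(L\sigma_\Lambda)$, with $k=2$, $\ell=2L$ and $\delta=4L\sigma_\Lambda$. Since $\sigma_*\le\sigma_\Lambda$, we have $\kappa\le10L\sigma_\Lambda$. The error term is $\tr e^{-4\Lambda}\le e^{-3}$. With $t=14L\sigma_\Lambda$, we get
\begin{equation}\label{eq:eighth}
\cN_{\mathbf H}(E+t)-\tfrac18\le\E\,\cN_H(E)\le\cN_{\mathbf H}(E-t)+\tfrac18 .
\end{equation}
If $j>p\wedge n$, then $s_j=\gamma_j=0$ by \eqref{eq:same}. Let $j\le p\wedge n$, so that $s_j=\lambda_j$.

Suppose that $\E s_j\ge\gamma_j+t+4b$. Then \eqref{eq:conc2} gives $\E\,\cN_H(\gamma_j+t)\ge j-\frac18$, whereas \eqref{eq:eighth} bounds this quantity by $j-\frac38$.

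Suppose that $\E s_j<\gamma_j-t-4b$, and put $E=\E s_j+4b$. Then \eqref{eq:conc2} gives $\E\,\cN_H(E)\le j-\frac78$. Since $0\le E+t<\gamma_j$, \eqref{eq:eighth} bounds it below by $j-\frac58$.

Both cases are impossible, so $|\E s_j-\gamma_j|\le t+4b$ for all $j$. Hence
\[
\E\max_j|s_j-\gamma_j|\le t+8b\le27L\sigma_\Lambda .
\]
Part 1 follows from Lemma \ref{lem:weight} and \eqref{eq:relations}.

\subsection{The lower bound}

Fix orthonormal systems $(x_j)$ and $(y_j)$, $j\le p\wedge n$, and put $\zeta_j=\Re\,x_j^*Y^{\rm G}y_j$. Choose $M$ so that $Y_0=\beta\sum_j(N-j)x_jy_j^*$. The nonzero singular values of $Y_0$ are simple, so first-order perturbation theory gives
\[
s_j-\beta(N-j)\longrightarrow\zeta_j\qquad(\beta\to\infty).
\]
The left side is bounded in modulus by $\|Y^{\rm G}\|$, so the convergence holds in $L^1$. The vector $(\zeta_j)$ is symmetric. By the triangle inequality, $\E\max_j|\zeta_j-c_j|\ge\E\max_j|\zeta_j|$ for all constants $c_j$. Therefore
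\[
\liminf_{\beta\to\infty}\E\max_j|s_j-\gamma_j|\ge\E\max_j|\zeta_j|
\]
for any deterministic $\gamma_j$ depending on $\beta$. Taking the supremum over the two systems proves part 2.

\subsection{The support}

Let $M=0$. Since $\gamma_j\in\supp\nu$, part 1 shows that every $s_j$ is close to the support. For the converse, fix $E\in\supp\nu$. As in \cite{BCSH}, we bound the mass near $E$ from below by a Haagerup-type inequality.

Let $d=N^{12}$ and $P(y)=\big(1-(y-E^2)^2/(2\sigma)^4\big)^d$. By \eqref{eq:support}, $P(\mathbf Y\mathbf Y^*)$ has norm one. Its entries are polynomials of degree at most $4d$ in the $\fs_i$. Its squared norm is at most the sum of the squared norms of its entries, so Lemma \ref{lem:haagerup} gives
\[
1\le(4d+1)^3p\int P(s^2)^2\,\nu(ds).
\]
If $s\in\supp\nu$ and $|s-E|>\sigma_*$, then $|s^2-E^2|>\sigma_*^2$, and so $P(s^2)^2\le e^{-d/(8N^2)}$ by \eqref{eq:relations}. As $N\ge2$, we conclude that
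\[
\nu([E-\sigma_*,E+\sigma_*])\ge N^{-45}.
\]

Choose $t=CL\sigma_*\sqrt{\log N}>\sigma_*$ so large that the error in Theorem \ref{thm:count}, at total shift $t$, is at most $N^{-45}/4$. Then
\[
\E\,\cN(E-2t)-\E\,\cN(E+2t)\ge\cN^0(E-t)-\cN^0(E+t)-\tfrac12N^{-45}\ge\tfrac p2N^{-45}.
\]
Thus $\PP(|s_j-E|\le2t)\ge N^{-46}$ for some $j$. Gaussian concentration forces $|\E s_j-E|\le C'L\sigma_*\sqrt{\log N}$. So every point of $\supp\nu$ is this close to one of the deterministic numbers $\E s_j$. The first bound in \eqref{eq:conc2} completes the proof of part 3. \qed

\appendix
\section{Established Results}

\begin{lemma}[{see \cite[Chapter 9]{MS}}]\label{lem:free}
Let $\mathbf W$ be as in Section \ref{sec:essential}, let $\Im z>0$ and let $G=(\id\otimes\varphi)(\mathbf W-z)^{-1}$. Then
\begin{gather}
(\id\otimes\varphi)\big[(I\otimes\fs_i)(\mathbf W-z)^{-1}\big]=-\sqrt{v_i}\,GH_iG,\label{eq:sd}\\
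G^{-1}=W-z-\cS_v(G).\label{eq:dyson}
\end{gather}
\end{lemma}
For large $|z|$, \eqref{eq:sd} is the recursion for non-crossing pairings applied to the Neumann series, and it extends analytically. Applying $\id\otimes\varphi$ to $(\mathbf W-z)(\mathbf W-z)^{-1}=I\otimes1$ then gives \eqref{eq:dyson}.

\begin{lemma}[Haagerup--Bo\.zejko inequality; see \cite{BiS}]\label{lem:haagerup}
A polynomial $P$ of degree at most $d$ in free standard semicircular variables satisfies $\|P\|^2\le(d+1)^3\varphi(P^*P)$.
\end{lemma}
The cited form is $\|P_l\|\le(l+1)\varphi(P_l^*P_l)^{1/2}$ for an element of the $l$-th chaos. The form above follows by the Cauchy--Schwarz inequality.

\begin{lemma}[\cite{LT,Pi}]\label{lem:gauss}
Let $F=F(g_1,\dots,g_m)$ be an $a$-Lipschitz function, and let $g$ be independent of the $g_i$.
\begin{enumerate}
\item (Concentration) $\PP(F-\E F\ge t)\le e^{-t^2/2a^2}$ for $t\ge0$.
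\item (Pisier) $\E\psi(F-\E F)\le\E\psi(\frac\pi2|\nabla F|\,g)$ for every convex $\psi\ge0$.
\item (Sudakov) If $\zeta_1,\dots,\zeta_d$ are centered and jointly Gaussian, with $\E(\zeta_j-\zeta_l)^2\ge w^2$ for $j\ne l$, then $w\sqrt{\log d}\le C\,\E\max_j\zeta_j$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{LT}]\label{lem:symm}
Let $\epsilon_i$ be independent random signs, independent of the independent integrable variables $\zeta_i$. Then
\[
\E\Big\|\sum_i(\zeta_i-\E\zeta_i)Y_i\Big\|\le2\,\E\Big\|\sum_i\epsilon_i\zeta_iY_i\Big\|,\qquad
\E\Big\|\sum_i\epsilon_iY_i\Big\|\le\sqrt{\frac\pi2}\;\E\Big\|\sum_ig_iY_i\Big\|.
\]
If the $\zeta_i$ are centered, then $\E\|\sum_i\epsilon_i\zeta_iY_i\|\le2\,\E\|\sum_i\zeta_iY_i\|$. Finally, for real $c_i$, the quantity $\E\|\sum_i\epsilon_ic_iY_i\|$ is nondecreasing in each $|c_i|$.
\end{lemma}

\section{Extension to general innovations}

We prove Theorem \ref{thm:general}. Write $\xi_i=\phi(g_i)$ with $\phi$ nondecreasing, and let $\bar\sigma$ bound $\sigma$ along the sequence. Let $\|f\|_q$ be the $L^q$ norm of $f(g)$, and define
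\[
[f]=\limsup\ \E\Big\|\sum_i\big(f(g_i)-\E f(g)\big)Y_i\Big\| ,
\]
where the limit is along the sequence of models. This functional is subadditive. If $f$ is Lipschitz, then after standardizing $f(g)$, Theorem \ref{thm:location} with $M=0$ and \eqref{eq:support} give
\begin{equation}\label{eq:lip}
[f]\le2\bar\sigma\|f\|_2 .
\end{equation}

It is enough to find Lipschitz functions $f_l$ such that
\begin{equation}\label{eq:approx}
\|\phi-f_l\|_2\to0\quad\text{and}\quad[\phi-f_l]\to0\qquad(l\to\infty).
\end{equation}
Indeed, by \eqref{eq:lip} these properties persist when $f_l(g)$ is standardized. For each fixed $l$, Theorem \ref{thm:location} applies to the innovations $f_l(g_i)$, with the same $\gamma_j$. Weyl's inequality then gives
\[
\limsup\ \sup_M\E\max_j|s_j-\gamma_j|\le[\phi-f_l],
\]
and we let $l\to\infty$.

\textbf{Case 1: sub-Gaussian innovations.} Comparing the tails of $\xi$ and $g$ shows that $|\phi(s)|\le c(1+|s|)$ for some $c$. For $l>c$ put
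\[
f_l(s)=\inf_{s'}\big(\phi(s')+l|s-s'|\big),\qquad\chi_l(s)=\sup_{s'}\big(\phi(s')-l|s-s'|\big)-f_l(s).
\]
Both functions are Lipschitz, and $0\le\phi-f_l\le\chi_l\le2c(1+|s|)$. At every continuity point of $\phi$, and so almost everywhere, $\chi_l\to0$. Dominated convergence gives $\|\chi_l\|_2\to0$. By Lemma \ref{lem:symm} and \eqref{eq:lip},
\begin{align*}
[\phi-f_l]&\le2\limsup\E\Big\|\sum_i\epsilon_i\chi_l(g_i)Y_i\Big\|\\
&\le4[\chi_l]+\sqrt{2\pi}\,\|\chi_l\|_1\limsup\E\|Y^{\rm G}\|\le C\bar\sigma\|\chi_l\|_2 .
\end{align*}
This proves \eqref{eq:approx}.

\textbf{Case 2: four moments.} We use the conditioning argument of Lata{\l}a \cite{La}. Let $\Sigma$ be the covariance matrix of the entries of $Y^{\rm G}$, and put
\[
\Delta^4=\|\Sigma\|_F^2=\sum_{i,l}|\tr Y_i^*Y_l|^2 .
\]
Since each $Y_i$ has rank at most one, $\Delta^4\le\sigma_*^2\sum_i\|Y_i\|_F^2\le(p\wedge n)\sigma_*^2\sigma^2$. So $\Delta$ is bounded along the sequence, say by $\bar\Delta$.

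For orthonormal systems $(x_j)$ and $(y_j)$, the numbers $\E|x_j^*Y^{\rm G}y_j|^2$ are diagonal entries of $\Sigma$ in some orthonormal basis. Bounding a maximum by an $\ell^4$ norm therefore gives $\omega\le3^{1/4}\Delta$. By Theorem \ref{thm:location} and \eqref{eq:support}, every Gaussian series of rank-one matrices satisfies
\begin{equation}\label{eq:latala}
\E\|Y^{\rm G}\|\le C(\sigma+\Delta).
\end{equation}

Let $\|f\|_4<\infty$ and $\zeta_i=f(g_i)$. Let $\sigma_\zeta$ and $\Delta_\zeta$ be the parameters of the coefficients $\zeta_iY_i$. Then $\E\Delta_\zeta^4\le\|f\|_4^4\Delta^4$. Also $\sum_i\tr H_i^4=2\sum_i\|Y_i\|_F^4\le2\Delta^4$, so
\[
\E\sigma_\zeta^2\le\|f\|_2^2\sigma^2+\E\Big\|\sum_i(\zeta_i^2-\E\zeta_i^2)H_i^2\Big\|_F\le\|f\|_4^2\big(\sigma^2+\sqrt2\,\Delta^2\big).
\]
Use Lemma \ref{lem:symm} to insert fresh Gaussian multipliers, and apply \eqref{eq:latala} conditionally on $(\zeta_i)$. This gives
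\[
[f]\le C\|f\|_4(\bar\sigma+\bar\Delta).
\]
Lipschitz functions are dense in $L^4$ of the Gaussian measure, so \eqref{eq:approx} follows. \qed

\end{document}
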